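# Object Manifolds That Have No Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For randomly labeled points in general position, linear separability is lost abruptly at two points per neuron, whatever their distribution. For $D$-dimensional manifolds, the corresponding critical load is known to lie between $2/(1+2D)$ and $2$. We show that it need not concentrate anywhere in this interval. Our setting is error-free, zero-margin separation of independent, identically distributed manifolds with fair random labels, whose centers and axes have a joint density.

For every $D\ge1$ and every shape, we construct a Gaussian mixture whose critical load falls in each subinterval with probability bounded away from zero. When a vanishing fraction of the manifolds may have slowly growing dimension, we determine all possible limit laws of the critical load. For bounded dimension, we prove that the load concentrates exactly when no bounded set of readout directions accounts for a positive fraction of it. The word "bounded" cannot be relaxed: removing an arbitrarily slowly growing number of neurons can lower a capacity of $2$ to $2/(1+2D)$.

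## 1 Introduction

### 1.1 Linear Readout of Object Manifolds

An object seen in different poses and lighting conditions evokes a whole set of neural responses, its object manifold. A downstream neuron recognizes objects invariantly if one hyperplane places each manifold entirely on its assigned side. The number of randomly labeled manifolds that can be handled in this way, per input neuron, is called the capacity. Using it to describe a representation presupposes that a large population has such a number.

### 1.2 Theory of Linear Classification

For points, Cover's theorem [3] guarantees this. General position alone gives a sharp transition at load $2$.

Chung's thesis [1] and subsequent work [2] extend Gardner's theory [4] to manifolds with independent Gaussian centers and axes. They compute the capacity from the shape and find that inverse capacities average over mixtures of shapes [1, §5.2]. They also place the capacity of every $D$-dimensional shape between

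$$\alpha_D=\frac{2}{1+2D}\qquad\text{and}\qquad 2$$

[1, §4.1]. The argument for this bound needs only general position. It is therefore natural to hope for a version of Cover's theorem for manifolds, with a sharp transition somewhere in the interval.

Later extensions keep additional structure. Rotondo et al. [5] adapt Cover's recursion after averaging over positions and orientations. Wakhloo et al. [6] treat jointly Gaussian correlations and assume self-averaging. Farrell et al. [7] obtain an exact count for group orbits. The rigorous threshold theorems in [8–11] use rotational invariance or independent matrix entries. Coarse thresholds are known for some discrete constraint problems [12], but for points Cover's theorem excludes them.

We ask three questions.

1. Do independent manifolds in general position always have a capacity?
2. Which limiting laws can the critical load have?
3. What distinguishes the distributions that do have a capacity?

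### 1.3 Outline

Section 2 defines the model and gives the constraints that hold for every distribution. Section 3 answers the first question negatively, already for line segments. Section 4 answers the second for mixtures with a given mean dimension, and the third for bounded dimension.

The construction borrows the idea of a seed driving a chain of blocks from spatial coupling [13, 14]. The laws that appear are those with increasing failure rate average, introduced in reliability theory [15]. The answer to the third question combines the square-root trick of percolation theory with Bourgain's threshold theorem [16]. A related structure theorem was applied to the Ising perceptron in [9].

## 2 General Ensembles of Manifolds

### 2.1 Model

A *shape* of dimension $d$ is a compact set $S\subset\mathbb R^d$ whose convex hull contains $0$ in its interior. A manifold of this shape is

$$M=\Big\{x_0+\sum_{i=1}^d s_iu_i:\ s\in S\Big\}\subset\mathbb R^N .$$

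The center $x_0$ and the axes $u_i$ form its *frame*. An *ensemble* is a distribution on manifolds with finitely many shapes such that, given the shape, the frame has a density on $\mathbb R^{N(d+1)}$. We consider sequences of ensembles with $N\to\infty$. A sequence has *mean dimension* $D$ if $\mathbb E d\to D$ and $\max d=o(N)$.

Draw manifolds $M^1,M^2,\dots$ independently, with independent fair labels $y^\mu=\pm1$. For a subspace $V$, the margin of the first $P$ manifolds is

$$\kappa^*(V)=\max_{w\in V,\ \|w\|=1}\ \min_{\mu\le P}\ \min_{x\in M^\mu}\ y^\mu w\cdot x .$$

They are *separable in $V$* if $\kappa^*(V)>0$. An empty sample is separable by convention. Let $T(V)$ be the largest $P$ for which separability holds, and let $p_V(P)=\Pr(T(V)\ge P)$. We omit $V$ when it is $\mathbb R^N$.

The *critical load* is $T/N$. The sequence *has a capacity* if $(T-\mathbb ET)/N\to0$ in probability. It has capacity $\alpha_c$ if $T/N\to\alpha_c$ in probability.

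Cover's theorem states that $P\ge1$ points in general position in $n$ dimensions, with fair labels, are separable with probability

$$c(P,n)=\Pr\big(\mathrm{Bin}(P-1,\tfrac12)<n\big).\tag{1}$$

### 2.2 Universal Bounds

**Lemma 1.** *For every ensemble, $p(P)\le c(P,N)$, and $p(P)^{1/P}$ is nonincreasing in $P$. For mean dimension $D$ and every $\epsilon>0$,*

$$\Pr(\alpha_D-\epsilon\le T/N\le2+\epsilon)\to1 .$$

*Proof.* A separator of the manifolds also separates their centers. This gives $p(P)\le c(P,N)$ and the upper bound on $T/N$.

For the lower bound we follow [1] and take $w$ orthogonal to all the axes. If there are $\Delta<N$ axes, the projected centers are almost surely in general position in $N-\Delta$ dimensions. Thus $p(P)\ge\mathbb E\,c(P,N-\Delta)$. For $P=\lfloor\alpha N\rfloor$, Chebyshev's inequality gives $\Delta/N\to\alpha D$ in probability. The bound tends to one if $\alpha/2<1-\alpha D$, that is, if $\alpha<\alpha_D$.

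Finally, among $P+1$ manifolds let $f_i$ indicate that all but the $i$th are separable. Each manifold enters $P$ of these functions. The Loomis–Whitney inequality for product measures [18] gives

$$p(P+1)\le\mathbb E\prod_i f_i\le\prod_i\|f_i\|_P=p(P)^{(P+1)/P}.\qquad\square$$

In particular, the variables $T/N$ are uniformly integrable.

## 3 A Chain of Neural Populations

### 3.1 Model

Fix a shape $S$ of dimension $D\ge1$ and an integer $1\le k\le N^{1/4}$. Let $J\sim\sqrt{2N}$ be the largest integer with $\sum_{j=k}^Jj\le N$. Divide the neurons into blocks,

$$\mathbb R^N=B_k\oplus B_{k+1}\oplus\dots\oplus B_J .$$

The sizes $n_j=\dim B_j$ satisfy $n_j=j$ for $j\le J/2$, and $j\le n_j\le j+2$ otherwise. This absorbs the remainder, which is at most $J$. We call $B_k$ the *seed* and put $B_{J+1}=\{0\}$.

A manifold has shape $S$ and is of *type* $j$ with probability $n_j/N$. Given its type, its frame consists of independent vectors

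$$x_0\sim\mathcal N\Big(0,\frac N{n_j}I_{B_j}\Big),\qquad u_i\sim\mathcal N\Big(0,\frac N{n_j}I_{B_{j+1}}\Big).\tag{2}$$

The identity of an object is thus carried by one block and its variability by the next. We call (2) the *bare chain*. Noise will be added below to give the frame a density.

Let $P_j$ be the number of sampled manifolds of type $j$. For $0\le d\le k$, let $V_d$ consist of the weight vectors that vanish on the first $d$ neurons of the seed. Starting from $W_k=B_k\cap V_d$, we assign states to the blocks in order.

- Block $j$ is *alive* if some nonzero $v_j\in W_j$ satisfies $y\,v_j\cdot x_0>0$ for all manifolds of type $j$. In this case $W_{j+1}=B_{j+1}$.
- Otherwise it is *dead*, and $W_{j+1}$ is the orthogonal complement in $B_{j+1}$ of all the axes of type $j$. Almost surely, $\dim W_{j+1}=(n_{j+1}-DP_j)_+$.

Given the counts, the centers and labels of type $j$ are independent of the earlier types. So for $P_j\ge1$, block $j$ is alive with conditional probability $c(P_j,\dim W_j)$.

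### 3.2 Two Regimes

**Lemma 2.** *Almost surely in the bare chain, $\kappa^*(V_d)>0$ if all blocks are alive, and $\kappa^*(V_d)<0$ if all blocks are dead.*

*Proof.* **Regime 1 (all blocks alive).** Put $w=\sum_j\epsilon^jv_j$. On a manifold of type $j$, with $v_{J+1}=0$,

$$y\,w\cdot x=\epsilon^j\Big(y\,v_j\cdot x_0+\epsilon\sum_is_i\,y\,v_{j+1}\cdot u_i\Big).$$

For small $\epsilon>0$ this is positive on every manifold.

**Regime 2 (all blocks dead).** In a dead block, no nonzero $v\in W_j$ satisfies even the weak inequalities $y\,v\cdot x_0\ge0$. Indeed, by general position the projected centers orthogonal to such a $v$ would be linearly independent. A small change of $v$ would then make every inequality strict.

Suppose $w\in V_d$ satisfies $y\,w\cdot x\ge0$ on all the manifolds. Write $w_j$ for its component in $B_j$, so that $w_k\in W_k$. If $w_j\in W_j$, the preceding observation forces $w_j=0$. Each manifold of type $j$ then gives

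$$\sum_is_i\,y\,w_{j+1}\cdot u_i\ge0\qquad\text{for all }s\in\operatorname{conv}S .$$

Since $\operatorname{conv}S$ contains a neighborhood of zero, $w_{j+1}$ is orthogonal to all these axes. Hence $w_{j+1}\in W_{j+1}$, and by induction $w=0$. Compactness of the unit sphere gives $\kappa^*(V_d)<0$. $\square$

**General position.** Add independent $\mathcal N(0,\sigma^2I_N)$ noise to every center and axis. The margin is continuous in the frames. For each $N$ we can therefore choose $0<\sigma\le1/N$ so that, for every $P\le2N$ and $d\le k$, the probability that a nonzero margin changes its sign is at most $1/N$. The resulting *chain ensemble* has a density. Block states always refer to the underlying bare chain.

For every load between the two universal bounds, both states propagate along the chain.

**Lemma 3.** *Fix $\alpha\in(\alpha_D,2)$ and a sufficiently small $\delta>0$. Call $P_j$ typical if $|P_j-\alpha j|\le\delta j$. There are $b>0$ and $j_0$ with the following property. Condition on the counts and on the states up to block $j\ge j_0$. If $P_j\ge(\alpha-\delta)j$ and $P_{j+1}$ is typical, then blocks $j$ and $j+1$ have different states with probability at most $e^{-bj}$.*

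*Proof.* Take $\delta$ with $\alpha+\delta<2$ and $(D+\frac12)(\alpha-\delta)>1$. If block $j$ is alive, then

$$\dim W_{j+1}-\tfrac12P_{j+1}\ge\Big(1-\frac{\alpha+\delta}2\Big)j .$$

If it is dead, then either $W_{j+1}=\{0\}$ and block $j+1$ is dead too, or

$$\tfrac12P_{j+1}-\dim W_{j+1}\ge\Big((D+\tfrac12)(\alpha-\delta)-1\Big)j-3 .$$

In both cases Hoeffding's inequality applied to (1) gives the claim. $\square$

When $P=\lfloor\alpha N\rfloor$, the count $P_j$ is binomial with mean $(\alpha+o(1))n_j$. It is atypical with probability exponentially small in $j$. Summing over $j$ gives the following.

**Corollary 4.** *If $k\to\infty$ and $\alpha\in(\alpha_D,2)$, then with probability tending to one every block has the state of the seed.*

### 3.3 Absence of a Capacity

We now take a seed consisting of a single neuron.

**Theorem 5.** *For every shape $S$ of dimension $D\ge1$, the chain ensemble with $k=1$ satisfies*

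$$\liminf_{N\to\infty}\Pr(T/N\in I)>0$$

*for every nonempty open interval $I\subset(\alpha_D,2)$. In particular, it has no capacity.*

*Proof.* Fix $\alpha\in(\alpha_D,2)$ and put $P=\lfloor\alpha N\rfloor$. For a constant $m$, let

$$E_m=\{P_j=2j\text{ for all }j\le m\}.$$

These $m$ counts converge to independent Poisson variables with means $\alpha j$, so $\Pr(E_m)$ has a positive limit.

We have $c(2j,j)=\frac12$, and $c(2j,n)\le\frac12$ for $n\le j$. Given $E_m$, the first $m$ blocks are therefore all alive with probability $2^{-m}$, and all dead with probability at least $2^{-m}$.

Condition on $E_m$ and on either of these two outcomes. Each later count is still binomial with mean $(\alpha+o(1))n_j$, and $P_m\ge(\alpha-\delta)m$. By Lemma 3 and a union bound, if $m$ is large enough then the state never changes again with probability at least $\frac12$.

Both regimes of Lemma 2 thus have probability bounded below. Consequently, $p(\lfloor\alpha N\rfloor)$ stays bounded away from both $0$ and $1$.

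Now take $\alpha<\beta$ in $I$ and write $p=p(\lfloor\alpha N\rfloor)$. By Lemma 1,

$$\Pr\big(\lfloor\alpha N\rfloor\le T<\lfloor\beta N\rfloor\big)\ge p-p^{\beta/\alpha+o(1)},$$

which is bounded away from zero. $\square$

**Remarks.** This ensemble is a mixture of centered Gaussians with diagonal covariances. Its low-order statistics nearly coincide with those of the model in [1]. By (2), the covariance of the frame is the identity up to $o(1)$ in operator norm, once the first coordinate of each axis is omitted. A typical frame is asymptotically orthogonal, with norms $\sqrt N$. Two bare manifolds lie in orthogonal subspaces with probability $1-O(N^{-1/2})$.

The separable samples need not be only barely separable. Section 6.1 shows that for small shapes the same load can yield either a margin of order one or no solution, each with probability bounded below.

## 4 Extensions

### 4.1 Mixtures of Shapes

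If a few manifolds of larger dimension are allowed, Lemma 1 lists every constraint on the limit law.

**Theorem 6.** *Fix an integer $D\ge1$. A random variable $A$ is the limit in distribution of $T/N$ for some sequence of ensembles of mean dimension $D$ if and only if*

1. *$\alpha_D\le A\le2$ almost surely, and*
2. *$\Pr(A>\alpha)^{1/\alpha}$ is nonincreasing in $\alpha>0$.*

*Given any $D$-dimensional shape $S$ and any $k_N\to\infty$, the ensembles can be chosen so that a manifold has shape $S$ with probability at least $1-k_N/N$, and otherwise has the shape of a ball of dimension at most $k_N$.*

*Proof.* Let $F(\alpha)=\Pr(A>\alpha)$. Necessity follows from Lemma 1 at the continuity points of $F$, and then everywhere by right continuity.

For sufficiency, put $\Lambda(\alpha)=-\alpha^{-1}\log F(\alpha)\in[0,\infty]$ and $\Lambda(0)=0$. This function is nondecreasing by condition 2. Take the bare chain with $k=\lfloor\min(k_N,N^{1/4})\rfloor$, and set $a_d=2(1-d/k)$ for $0\le d\le k$. Define $\lambda_1,\dots,\lambda_k\ge0$ by

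$$\sum_{i\ge d}\lambda_i=\min\big(\Lambda(a_d),\sqrt k\big),\qquad 1\le d\le k .$$

With probability $\lambda_d/N$, replace a manifold by a *trigger* of dimension $d$. Its shape is the unit ball, and its axes are the first $d$ coordinate vectors of the seed. Its center is $\eta g$, with $g$ standard Gaussian in the seed. The mean dimension remains $D$.

Fix $\alpha\in(\alpha_D,2)$, $P=\lfloor\alpha N\rfloor$ and a small $\epsilon>0$. With probability tending to one, there are $o(k)$ triggers and $P_k=(\alpha+o(1))k$. Let $d^*$ be the largest dimension of a sampled trigger, with $d^*=0$ if there is none. Define the block states using $V_{d^*}$, so that $\dim W_k=a_{d^*}k/2$. The following statements hold outside an event of vanishing probability.

*If $a_{d^*}\le\alpha-\epsilon$,* the seed is dead by (1), and so are all the blocks by Corollary 4. When $\eta=0$, the weak inequalities on the triggers force $w\in V_{d^*}$. Regime 2 then gives $\kappa^*<0$. By continuity we may choose $\eta=\eta_N>0$ so that, for each $P\le2N$, a negative margin stays negative except with probability $1/N$.

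*If $a_{d^*}>\alpha+\epsilon$,* then (1) provides a vector $v_k\in W_k$ that separates the centers of type $k$ together with those of the triggers. All the blocks are alive by Corollary 4. The weight vector of Regime 1 is orthogonal to the trigger axes, so it separates the whole sample.

Now add noise as in Section 3.2. For $0<\beta<2$, let $\beta_k$ be the largest $a_d$ not exceeding $\beta$. Then

$$\Pr(a_{d^*}>\beta)=\Big(1-\frac{\min(\Lambda(\beta_k),\sqrt k)}N\Big)^P .$$

Applying this with $\beta=\alpha\pm\epsilon$ gives

$$e^{-\alpha\Lambda(\alpha+\epsilon)}-o(1)\le p(\lfloor\alpha N\rfloor)\le e^{-\alpha\Lambda(\alpha-2\epsilon)}+o(1).$$

Letting $\epsilon\to0$ shows that $p(\lfloor\alpha N\rfloor)\to F(\alpha)$ at every continuity point in $(\alpha_D,2)$. Lemma 1 covers the loads outside $[\alpha_D,2]$. $\square$

The rare manifolds of growing dimension are needed. Section 6.2 shows that some of these laws cannot occur when all dimensions are bounded.

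### 4.2 Removing Neurons

A capacity that does exist can depend on very few neurons.

**Theorem 7.** *For every shape $S$ of dimension $D\ge1$ and every $k_N\to\infty$, there is a sequence of ensembles of shape $S$ with capacity $2$ and the following property. For each $\alpha_c\in[\alpha_D,2]$, removing a suitable set of at most $k_N$ neurons leaves capacity $\alpha_c$.*

*Proof.* Take the chain ensemble with $k=\lfloor\min(k_N,N^{1/4})\rfloor$. Remove the first $d=\lfloor(1-\alpha_c/2)k\rfloor$ neurons of the seed, which restricts $w$ to $V_d$.

For $\alpha\in(\alpha_D,2)$, equation (1) shows that the seed is alive with high probability if $\alpha<\alpha_c$, and dead with high probability if $\alpha>\alpha_c$. Corollary 4 and Lemma 2 then decide separability. Lemma 1, applied to the remaining neurons, covers the loads outside $[\alpha_D,2]$. The case $d=0$ gives capacity $2$. $\square$

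### 4.3 When a Capacity Exists

We next show that a bounded number of neurons cannot have this effect. Let $q_t(V)$ be the probability that a sample of Poisson size, with mean $t$, is not separable in $V$. Write $q_t=q_t(\mathbb R^N)$.

**Lemma 8.** *If $V$ has codimension at most $k$, then $q_t(V)\le4\,q_t^{\,2^{-k}}$.*

*Proof.* Let $U'=U\cap\ell^\perp$ for a subspace $U$ and a vector $\ell$. Let $E_\pm$ be the event that no separator $w\in U$ has $\pm\ell\cdot w\ge0$. Both events are preserved when manifolds are added. Reversing all the labels shows that they have the same probability.

Increasing events of a Poisson process are positively correlated [19, Ch. 20]. Hence

$$q_t(U)=\Pr(E_+\cap E_-)\ge\Pr(E_+)^2 .$$

If neither event occurs, a convex combination of two separators lies in $U'$. Thus $q_t(U')\le2\sqrt{q_t(U)}$, and the claim follows by iteration. $\square$

For the converse we use the following result.

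**Bourgain's theorem** ([16, Appendix]; [17, §10.5]). *For all $v,K>0$ there are $r\in\mathbb N$ and $\tau>0$ with the following property. Let $f$ be a $\{0,1\}$-valued function of i.i.d. variables $X_1,\dots,X_P$, with $v\le\mathbb Ef\le1-v$ and $\sum_i\mathbb E\operatorname{Var}_{X_i}f\le K$. Then, with probability at least $\tau$, some set $I$ of at most $r$ indices satisfies*

$$\big|\mathbb E[f\mid X_I]-\mathbb Ef\big|\ge\tau .$$

The statement in [17] is for finite spaces and a fixed lower bound on the variance, with constants independent of the space. General spaces follow by $L^1$ approximation. General $v$ follows by applying it to the AND or OR of $O(1/v)$ independent copies of $f$.

**Theorem 9.** *A sequence of ensembles of dimension at most a fixed $D$ has a capacity if and only if, for every fixed $k$,*

$$\sup_{\operatorname{codim}V\le k}\mathbb E\,[\,T-T(V)\,]=o(N).\tag{3}$$

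*The supremum is over deterministic subspaces.*

*Proof.* Suppose there is a capacity. For small $\epsilon>0$, put $t=\mathbb ET-\epsilon N$. Then $q_t\to0$. By Lemma 8, $q_t(V)\to0$ uniformly over subspaces of codimension at most $k$. Hence $\mathbb ET(V)\ge\mathbb ET-2\epsilon N-o(N)$, which proves (3).

Suppose there is no capacity. By uniform integrability, $T/N$ has a nonconstant limit along a subsequence. Along it there are constants $0<a<b$ and $v>0$ such that

$$v\le p(P)\le1-v\qquad\text{for all }P\in[aN,bN].$$

Put $p(P)=1$ for $P\le0$. The decrements of $p$ are nonnegative and sum to one. The discrete Hardy–Littlewood maximal inequality therefore gives a constant $K$ and some $P\in[aN,bN]$ with

$$p(P-m)-p(P+m)\le Km/N\qquad\text{for all }m\ge1.\tag{4}$$

Let $f$ indicate separability of $P$ labeled manifolds. Its variance in the $i$th manifold vanishes unless the others are separable. Therefore

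$$\sum_i\mathbb E\operatorname{Var}_{X_i}f\le P\,\big(p(P-1)-p(P)\big)\le bK .$$

By Bourgain's theorem, we can fix at most $r$ labeled manifolds so that the conditional probability of separability differs from $p(P)$ by at least $\tau$. We may take their frame vectors to be linearly independent, since this holds almost surely. The conditional probability is at most $p(P-r)\le p(P)+Kr/N$. For large $N$ it must therefore be at most $p(P)-\tau$.

Let $V$ be the orthogonal complement of the fixed frames. Its codimension is at most $r(D+1)$. By linear independence, some vector $z$ satisfies $y\,z\cdot x=1$ on every fixed manifold. If $w\in V$ separates the remaining manifolds, then $w+\epsilon z$ separates all of them for small $\epsilon>0$. It follows that $p_V(P)\le p(P)-\tau$.

By (4), $p(P+m)-p_V(P+m)\ge\tau/2$ for $0\le m\le\tau N/(2K)$. Summing gives

$$\mathbb E[T-T(V)]=\sum_{Q\ge1}\big(p(Q)-p_V(Q)\big)\ge\frac{\tau^2N}{4K},$$

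so (3) fails. $\square$

By Theorem 7, the fixed $k$ in Theorem 9 cannot be replaced by any sequence tending to infinity.

## 5 Discussion

These results leave the Gaussian calculations of [1] intact and show how far they can be generalized. Under independence and general position alone, the interval $[2/(1+2D),2]$ cannot be narrowed for any shape, however small or large. A single ensemble can spread its critical load over all of it. The averaging law for mixtures also has no distribution-free form, since in Theorem 6 a vanishing fraction of the manifolds determines the entire limit law.

The mechanism has no analogue for points. When the field on a center is forced to vanish, the fields on all $D$ axes must vanish too. These equations can exhaust the freedom needed to classify other centers, and the process repeats.

Our examples use exact separation and very weak noise. In Theorem 7, for instance, discarding the manifolds centered in the seed restores separability at loads below $2$, with high probability. We have not determined whether independent neuronal noise of fixed relative strength always restores a capacity. The exact set of limit laws for bounded dimension also remains open.

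## 6 Appendix

### 6.1 Finite Margin

Let $h(t)=\max_{s\in S}s\cdot t$, and let $(t_0,t)$ be standard Gaussian in $\mathbb R^{1+D}$.

**Proposition 10.** *In the ensemble of Theorem 5, suppose that $\kappa>0$ and $\alpha\in(\alpha_D,2)$ satisfy*

$$\alpha\,\mathbb E\big(\kappa+h(t)+t_0\big)_+^2<1 .$$

*Then at $P=\lfloor\alpha N\rfloor$, both $\Pr(\kappa^*\ge\kappa)$ and $\Pr(\kappa^*<0)$ are bounded away from zero.*

As $S$ shrinks to a point, the condition becomes Gardner's bound for points with margin $\kappa$.

*Proof.* The second claim was shown in the proof of Theorem 5. For the first, choose $\kappa'>\kappa$, $\rho>1$ and $\delta>0$ with

$$(\alpha+\delta)\,\mathbb E\big(\kappa'+\rho h(t)+t_0\big)_+^2<1 .$$

Let $G$ be a $Q\times n$ standard Gaussian matrix with $1\le Q\le(\alpha+\delta)n$. Let $b_\mu=\kappa'+\rho h(t^\mu)$, with independent standard Gaussian $t^\mu$. Set

$$Z=\min_{\lambda\ge0,\ \|\lambda\|=1}\big(\|G^{\mathsf T}\lambda\|-\lambda\cdot b\big).$$

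Gordon's comparison inequality [20] gives $\mathbb EZ\ge\mathbb E\|g\|-\mathbb E\|(b+g')_+\|$, where $g\in\mathbb R^n$ and $g'\in\mathbb R^Q$ are independent standard Gaussian vectors. For large $n$ this is at least a positive constant times $\sqrt n$.

The variable $Z$ is Lipschitz in $(G,t^1,\dots,t^Q)$, with a constant depending only on $\rho$ and $S$. Thus $Z\ge0$ except with probability exponentially small in $n$. When $Z\ge0$, convex separation gives a vector $z$ with $\|z\|\le1$ and $Gz\ge b$.

Condition on $E_m$ for a large constant $m$, and apply this to the blocks $j=J,J-1,\dots,m+1$ in turn, setting $w_j=\sqrt{n_j}\,z$. Given $w_{j+1}$, the axis fields of type $j$, divided by $\sqrt N$, are independent Gaussians of variance at most $\rho^2$. They are also independent of the centers of type $j$. With probability at least $\frac12$, all these counts are typical and every step succeeds. Then $y\,w\cdot x\ge\kappa'\sqrt N$ on all manifolds of type greater than $m$.

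Independently, the first $m$ blocks are all alive with probability $2^{-m}$. On that event, choose $w_m,\dots,w_1$ successively as large multiples of $v_m,\dots,v_1$. They can be chosen to give the same inequality on these types for every $w_{m+1}$ with $\|w_{m+1}\|^2\le m+1$. The frames involved, divided by $\sqrt N$, have laws independent of $N$, so these multiples are bounded in probability.

Hence $\|w\|^2\le N+O(1)$ with probability bounded below, and the margin is at least $\kappa'-o(1)$. Noise of size $\sigma\le1/N$ changes it by $o(1)$ with high probability. $\square$

### 6.2 A Further Constraint in Bounded Dimension

**Proposition 11.** *For each $D$ there is $q_D>0$ such that, for every ensemble of dimension at most $D$ with $N>D$, the ratio $q_t/t^{3/2}$ is nondecreasing on the range where $q_t\le q_D$.*

*Proof.* Let $f$ indicate that the Poisson sample is not separable, and let $\nu$ be the intensity measure of the sample. Write $\nabla_Mf\in\{0,1\}$ for the change in $f$ when the labeled manifold $M$ is added. Let $\omega_n$ be the squared norm of the $n$th term in the Wiener–Itô expansion of $f$. The standard Poisson identities [19, Chs. 18–19] give

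$$t\,q_t'=\int\mathbb E(\nabla_Mf)^2\,d\nu=\sum_{n\ge1}n\,\omega_n,\qquad q_t(1-q_t)=\sum_{n\ge1}\omega_n,\qquad \omega_1=\int(\mathbb E\nabla_Mf)^2\,d\nu .$$

As in the proof of Theorem 9, adding $M$ cannot destroy separability if some separator is orthogonal to its frame. Lemma 8 therefore gives $\mathbb E\nabla_Mf\le\theta:=4q_t^{\,2^{-D-1}}$ for almost every $M$. Thus $\omega_1\le\theta\,t\,q_t'$, and

$$(1+\theta)\,t\,q_t'\ge\omega_1+\sum_{n\ge1}n\,\omega_n\ge2q_t(1-q_t).$$

When $q_t$ is small enough in terms of $D$, this gives $t\,q_t'\ge\frac32q_t$. $\square$

The law on $[\alpha_D,2]$ with $\Pr(A>\alpha)=e^{-\lambda\alpha}$ for $\alpha_D\le\alpha<2$ satisfies both conditions of Theorem 6. If it were the limit for ensembles of dimension at most $D$, then $q_{\alpha N}\to1-e^{-\lambda\alpha}$ on $(\alpha_D,2)$. For $0<2\lambda<q_D$ this contradicts Proposition 11, because $(1-e^{-\lambda\alpha})/\alpha^{3/2}$ is strictly decreasing.
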